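# Optimal Travel-Time Inversion Using Convex Programming with Application to Uncalibrated Ultrasound Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the reconstruction of the sound speed inside a ring ($d=2$) or a sphere ($d=3$) of $n$ ultrasound sensors from first-arrival times of flight (ToF). The rays bend according to the unknown medium, so the problem is nonlinear and its least-squares formulation is nonconvex. In addition, the data are noisy and incomplete, they contain an unknown delay, and the sensor positions are only roughly known. We give a polynomial-time algorithm that needs neither an initial guess of the medium nor a calibration scan. It consists of one convex program, preceded and followed by linearized least-squares steps. For media without caustics and of smoothness $s>4$, its $L^2$ error is $O(n^{-2s/(2s+d+1)})$. We prove that no estimator has a better rate, even on a perfectly calibrated device. The convex program alone converges at a polynomial rate without any bound on the derivatives of the medium, and caustics add only an explicit term to its error. We also obtain a two-sided stability estimate for the nonlinear problem, which gains half a derivative over the classical one.

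## I. Introduction

An ultrasound tomography device measures how long sound takes to cross an object, in order to produce an image of the sound speed. Parhizkar, Karbasi, Oh and Vetterli [1] showed how to calibrate such a device from a scan of plain water, and they bounded the error in the sensor positions. Their evidence about the image is a simulation. This paper proves a guarantee for the image itself.

There are three obstacles:

- The paths of the sound depend on the medium that is to be found.
- The ToFs are noisy, those of close-by sensors are missing, and others are missing at random.
- The sensor positions and the time origin are not known exactly.

The first obstacle is the essential one. Practical methods alternate between tracing rays and solving a linear problem, and may stop at a local minimum. The third also needs care. Each sensor takes part in at most $n$ measurements, so its position is uncertain by about $n^{-1/2}$. This is much larger than the image error we aim for.

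Our method has three stages. We first calibrate from pairs whose sound stays in the water around the object. We then find, by convex programming, the medium of least volume in which no signal arrives earlier than measured. Finally, we refine this medium by constrained Gauss–Newton steps. The resulting rate equals that of linear tomography along known straight lines.

### A. Related work

The homogeneous problem of [1] belongs to matrix completion and distance geometry. Recent results there include optimal sampling bounds [2], benign landscapes [3] and approximation schemes [4]. They rely on Euclidean or low-rank structure, which an object inside the ring destroys.

For inhomogeneous media, Mukhometov [5] and Mukhometov and Romanov [6] proved that travel times determine a *simple* medium, that is, one without caustics. Their estimates bound the $L^2$ error of the medium by derivatives of the data. Uniqueness was later extended to anisotropic surfaces [7] and to partial data [8]. Stefanov and Uhlmann [9] derived Hölder stability from the ellipticity of the linearized problem and interpolation, and our local analysis follows that plan. The sharp linear estimate for smooth metrics is due to Assylbekov and Stefanov [10]. Our bound on the linearization error is a form of the tangential cone condition of [11].

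Less is known about algorithms and noise. Iterative methods such as [12], [13] have no global guarantee. Klibanov's convexification [14] converges globally for a truncated model under a monotonicity assumption. The closest statistical result is that of Tarikere and Zhou [15]. They prove that a Bayesian estimator converges at an algebraic rate when the positions are known, without a matching lower bound or a bound on computation. For other nonlinear inverse problems, polynomial-time guarantees use a special initializer [16] or assume a warm start [17]. Optimal rates for straight rays are classical [18]. To our knowledge, neither the optimal rate nor a polynomial-time method with a polynomial rate was known for general simple media.

Our convex stage combines two old ideas. Berryman [19] observed that Fermat's principle gives convex constraints on the slowness. The fact that a simple medium has least volume under these constraints is Beurling's extremal length argument [20], used for boundary rigidity by Croke [21]. Convex programs for other minimal-area problems appear in [22].

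Sections II and III describe the model. Sections IV and V give the algorithms. Section VI states the results, and Section VII proves them from lemmas that are established in the Appendix.

## II. Bent-Ray Time of Flight Tomography

### A. Media and Rays

Let $d\in\{2,3\}$, let $B_\rho$ be the closed ball of radius $\rho$ about the origin, and fix $R>1$. We choose units in which the ring has radius 1 and water has slowness (inverse sound speed) 1. A *medium* is a positive $C^2$ slowness $u$ on $\mathbb R^d$ that equals 1 outside $B_{1/2}$. For a continuous $v\ge0$, the first-arrival time is
$$T_v(x,y)=\inf_c\int_c v\,ds,$$
where $c$ ranges over curves from $x$ to $y$ and $ds$ is Euclidean length.

The *rays* of $u$ are the geodesics of $u^2|dx|^2$. We call $u$ *non-trapping* if every ray leaves $B_R$. We call it *simple* if any two points of $B_R$ are joined by exactly one ray and are not conjugate along it. Simplicity is preserved by small $C^2$ perturbations [23]. For simple $u$, let $I_uh(x,y)$ be the integral of $h\,ds$ along the ray from $x$ to $y$.

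Let $\mu$ be the Liouville measure on the rays crossing $B_R$. If $u$ is non-trapping, Santaló's formula [23] reads
$$\int\Big(\int_\gamma f\,ds\Big)d\mu(\gamma)=|S^{d-1}|\int_{B_R}f\,u^{d-1}dx. \tag{1}$$
For $1\le\rho\le R$, the rays meeting $B_\rho$ have measure $|S^{d-1}|\,k_d\,\rho^{d-1}$, where $k_2=2$ and $k_3=\pi$. We measure the effect of caustics by
$$\kappa(u)=\frac1{|S^{d-1}|}\int\Big(\int_\gamma u\,ds-T_u(x_\gamma,y_\gamma)\Big)d\mu(\gamma),$$
where $x_\gamma,y_\gamma\in\partial B_R$ are the ends of $\gamma$. Thus $\kappa$ records how far the rays lag behind the first arrivals. A simple medium is non-trapping and has $\kappa(u)=0$.

### B. A Convex Formulation

The function $v\mapsto T_v(x,y)$ is an infimum of linear functions, so it is concave. Hence the following program is convex:
$$\text{minimize }\int_{B_1}v^d\quad\text{subject to}\quad v\ge0,\quad T_v\ge T_u\text{ on }\partial B_1\times\partial B_1. \tag{2}$$
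The next lemma is a quantitative form of the argument in [20], [21] (see Appendix A).

**Lemma 1.** *Let $u$ be non-trapping, let $1\le\rho\le R$, and let $v\ge0$ be continuous. Suppose that $\int_\gamma v\,ds\ge T_u(x,y)-\delta$ for every ray $\gamma$ of $u$ that crosses $B_\rho$ from $x$ to $y$. Then*
$$\int_{B_\rho}|v-u|^d\le\int_{B_\rho}(v^d-u^d)+d\,\kappa(u)+d\,k_d\,\rho^{d-1}\delta .$$

The hypothesis holds whenever $T_v\ge T_u-\delta$ on $\partial B_\rho\times\partial B_\rho$. In particular, a simple medium is the unique solution of (2) on $B_1$.

## III. Problem Setting

The positions $x_1,\dots,x_n$ are independent samples from a rotation-invariant distribution $\nu$ on the shell $1\le|x|\le1+a$. They are unknown. We are given nominal positions $z_i$ with $|z_i-x_i|\le a$, where $a$ is a small constant that does not decrease with $n$.

As in [1], pairs at distance at most $\delta_n$ are missing, where $\delta_n\to0$. Every other pair is observed independently with probability $p\in(0,1]$. An observed pair gives
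$$Y_{ij}=T_u(x_i,x_j)+t_0+\sigma Z_{ij},$$
where $t_0$ is an arbitrary unknown delay and the $Z_{ij}$ are independent standard Gaussians. The $z_i$ may depend on the positions, but not on the random sampling or the noise. There is only one scan, taken with the object in place.

The data do not change when the object and the sensors are moved together. Let $g$ be the orientation-preserving rigid motion that minimizes $\sum_i|g(z_i)-x_i|^2$. Our target is $u\circ g$, the medium in the frame of the nominal positions.

Let $C^s$ be the Hölder–Zygmund space, while $C^1,\dots,C^4$ have their usual meaning. All norms are taken invariant under rigid motions. Write $\|\cdot\|_{(t)}$ for the norm of the Sobolev space $H^t(\mathbb R^d)$.

Let $\mathcal U(s,M)$ consist of the media with $\|u\|_{C^s}\le M$ and $1/M\le u\le M$ that are *simple with a margin*. This means that $u+h$ is positive and simple whenever $h$ is supported in $B_1$ and $\|h\|_{C^2}\le1/M$. Every simple $C^s$ medium belongs to such a class.

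The parameters $p,\sigma,R,s,M$ are fixed and known, with $\sigma>0$, and $n$ is large. Constants $C,c$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on these parameters.

We discard the pairs with $|z_i-z_j|<b$, where $b\le0.01$ is an absolute constant fixed in Appendix B. The remaining observed pairs are split into $E_1$ and $E_2$ by fair coins.

## IV. Position Reconstruction

Call a pair a *water pair* if $|z_i-z_j|\le0.3$. For such a pair $T_u(x_i,x_j)=|x_i-x_j|$, since the chord lies in water and any path that visits the object takes longer. For $\theta=(\xi_1,\dots,\xi_n,t)$, define
$$F(\theta)_{ij}=|z_i+\xi_i-z_j-\xi_j|+t,\qquad |\theta|_*^2=n\sum_i|\xi_i|^2+n^2t^2 .$$
The true parameter $\theta_*$ has $\xi_i=g^{-1}(x_i)-z_i$ and $t=t_0$.

> **Algorithm 1** (Calibration).
> *Input:* the measurements $Y$ on the water pairs of one half $E_k$.
> 1. Set $\theta=0$, and let $A^+$ be the pseudoinverse of $A=F'(0)$.
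> 2. Repeat $\theta\leftarrow\theta+A^+(Y-F(\theta))$ for $\lceil10\log n\rceil$ steps.
> 3. Return $\hat\theta=\theta$, that is, the positions $z_i+\xi_i$ and the delay $t$.

**Lemma 2.** *If $a$ is small enough in terms of $p$, the following hold with probability $1-O(n^{-4})$. The motion $g$ is within $Ca$ of the identity on $B_2$, and*
$$\|\hat\theta-\theta_*\|_\infty\lesssim\sqrt{\frac{\log n}n},\qquad \|\hat\theta-\theta_*-\Gamma Z\|_\infty\lesssim\frac{\log n}n .$$
*Here $Z$ is the noise on $E_k$. The matrix $\Gamma$ does not depend on the noise and satisfies $|\Gamma y|_*\lesssim\|y\|_{\ell^2}$ for all $y$. The constants depend only on $p$ and $\sigma$.*

The proof is in Appendix B. The second bound will let us treat the calibration error as additional Gaussian noise. We run Algorithm 1 twice, obtaining $(\check x,\check t)$ from $E_1$ and $(\hat x,\hat t)$ from $E_2$.

## V. Sound Speed Reconstruction

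### A. The Convex Stage

Put
$$\omega=(\log n/n)^{1/(d+1)},\qquad \eta=\omega^2M^{-d},\qquad \beta=\omega\eta M^{-d}.$$
Divide space into cubes $Q$ of side $\omega$, and choose a corner $c_Q$ of each. A pair $(Q,Q')$ is *full* if at least $\omega^{-2}\log n$ pairs of $E_2$ have $\check x_i\in Q$ and $\check x_j\in Q'$. Let $\bar Y_{QQ'}$ be the mean of their measurements. Let $G$ consist of the points of $\beta^2\mathbb Z^d$ and the cube corners that lie in $B_2$.

> **Algorithm 2** (Convex inversion).
> 1. Let $v$ range over the continuous functions that are multilinear on the cells of $\eta\mathbb Z^d$, take values in $[0,M]$, and equal 1 outside $B_{0.6}$.
> 2. For each full pair, introduce variables $\tau:G\to\mathbb R$ and impose
> $$\tau(y')-\tau(y)\le\int_{[y,y']}v\,ds\quad(y,y'\in G),\qquad \tau(c_{Q'})-\tau(c_Q)\ge\bar Y_{QQ'}-\check t-C_1\omega .$$
> 3. Return a feasible $\hat v$ that minimizes $\int_{B_1}v^d$ to within $\omega$.

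Here $C_1$ is a large constant depending on $\sigma$. By shortest-path duality, step 2 says that every polygon from $c_Q$ to $c_{Q'}$ with vertices in $G$ takes at least the stated time. The objective is convex, and there are polynomially many linear constraints.

### B. The Refinement Stage

Fix a compactly supported orthonormal wavelet basis $\psi_{jk}$ of regularity greater than $s$. We start it at a level where all supports have diameter at most $0.05$, and include the scaling functions of that level. We use the standard equivalences [24]
$$\|h\|_{C^s}\asymp\sup_{j,k}2^{j(s+d/2)}|\langle h,\psi_{jk}\rangle|,\qquad \|h\|_{(-1/2)}^2\asymp\sum_{j,k}2^{-j}\langle h,\psi_{jk}\rangle^2. \tag{3}$$
Choose $\lambda=2^J\asymp n^{2/(2s+d+1)}$. Let $\mathcal C$ be the set of functions $1+\sum c_{jk}\psi_{jk}$ with $|c_{jk}|\le C_2M2^{-j(s+d/2)}$. The sum is over the $O(\lambda^d)$ wavelets with $j\le J$ whose supports meet $B_{0.55}$, and $C_2$ is a sufficiently large constant from (3).

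For vectors indexed by $E_2$, put $\langle f,f'\rangle_E=n^{-2}\sum f_{ij}f'_{ij}$, with norm $\|\cdot\|_E$. Define
$$r(v)_{ij}=Y_{ij}-\hat t-T_v(\hat x_i,\hat x_j),\qquad (D_vh)_{ij}=I_vh(\check x_i,\check x_j).$$
The residual uses one calibration and the rays use the other. This keeps the endpoints of the rays independent of the noise in the residual.

> **Algorithm 3** (Refinement).
> 1. Let $v_0$ be the $L^2$ projection of $\hat v$ onto $\mathcal C$, and set $\mathcal C_0=\{v\in\mathcal C:\|v-v_0\|_{L^2}\le n^{-1/20}\}$.
> 2. For $0\le k<\lceil\log n\rceil$, let $v_{k+1}$ minimize $\|r(v_k)-D_{v_k}(w-v_k)\|_E^2$ over $w\in\mathcal C_0$, to within $n^{-2}$.
> 3. Return the last iterate $\hat u$.

## VI. Main Results

**Table I. Summary of Notation**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $u$ | true slowness | $x_i,\ z_i$ | true and nominal positions |
| $T_v$ | first-arrival time | $\check x_i,\ \hat x_i$ | estimated positions |
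| $I_v$ | integral along a ray | $g$ | change of frame |
| $\kappa(u)$ | lag due to caustics | $\hat v,\ \hat u$ | outputs of Algorithms 2 and 3 |
| $\omega$ | averaging scale | $\lambda$ | bandwidth of $\hat u$ |

In the following statements, $a$ is a sufficiently small constant depending only on $p$ and $R$.

**Theorem 1.** *Let $s>4$. Algorithms 1–3 can be run in time polynomial in $n$. For all large $n$ and every $u\in\mathcal U(s,M)$, with probability at least $1-n^{-3}$,*
$$\|\hat u-u\circ g\|_{L^2}\le C\,n^{-2s/(2s+d+1)},\qquad \max_i|g(\hat x_i)-x_i|+|\hat t-t_0|\le C\sqrt{\frac{\log n}n}.$$

The rate for the image is optimal, with no logarithmic loss.

**Theorem 2.** *Let $s>4$ and let $M$ be large enough. Suppose that $z_i=x_i$ and that $t_0$ is known. For all large $n$ and every estimator $\tilde u$, there is a $u\in\mathcal U(s,M)$ for which*
$$\|\tilde u-u\|_{L^2}\ge c\,n^{-2s/(2s+d+1)}$$
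*with probability at least $1/2$.*

The convex stage needs neither derivative bounds nor simplicity.

**Theorem 3.** *Let $u$ be any non-trapping medium with $1/M\le u\le M$. Algorithm 2 runs in time polynomial in $n$ and $M$. For $n\ge n_0$, with probability $1-O(n^{-4})$,*
$$\|\hat v-u\circ g\|_{L^d}^d\le d\,\kappa(u)+C\Big(\frac{\log n}n\Big)^{1/(d+1)} .$$
*The constants, including $n_0$, depend only on $p,\sigma,R$.*

The lemmas behind these theorems also identify the exact stability of the nonlinear problem (see Appendix F).

**Corollary 1.** *For $s>4$ and all $u,v\in\mathcal U(s,M)$,*
$$c\,\|u-v\|_{(-1/2)}\le\|T_u-T_v\|_{L^2(\partial B_1\times\partial B_1)}\le C\,\|u-v\|_{(-1/2)} .$$

Mukhometov's planar estimate, from $H^1$ to $L^2$, loses one derivative. On $\mathcal U(s,M)$ the loss is therefore exactly one half.

## VII. Proofs of the Main Results

When analyzing the algorithms, we work in the nominal frame and write $u$ and $x_i$ for $u\circ g$ and $g^{-1}(x_i)$. By Lemma 2, $u=1$ outside $B_{0.55}$ in this frame. Functions supported in $B_{0.6}$ in this frame are supported in $B_{0.7}$ in the original one.

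### A. Proof of Theorem 3

In this proof, no constant depends on $u$ or $M$.

*Accuracy of the constraints.* The function $T_u$ is 1-Lipschitz in each endpoint along segments in water. The groups of pairs are determined by $\check x$, so they are independent of the noise on $E_2$. Lemma 2 and a Gaussian union bound give, for all full pairs,
$$|\bar Y_{QQ'}-\check t-T_u(c_Q,c_{Q'})|\le(4+5\sigma)\omega. \tag{4}$$

*There are enough full pairs.* In the original frame, some $\rho\in[1,1+a]$ has $\nu(||x|-\rho|\le\omega)\ge\omega$. Let $\Sigma$ be the sphere of this radius. Every ball of radius $2\omega$ centered on $\Sigma$ has $\nu$-measure at least $c\omega^d$.

Apply Chernoff's bound to the balls centered on an $\omega$-net of $\Sigma$, first for the positions and then for the sampling. Any two of these balls whose centers are at least $0.2$ apart are joined by at least
$$cn^2\omega^{2d}=c\,\omega^{-2}\log^2n$$
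pairs of $E_2$. These pairs fall into $O(1)$ pairs of cubes, so one pair of cubes is full. Thus any $x,y\in\Sigma$ with $|x-y|\ge0.3$ are within $C\omega$ of the corners of a full pair.

*A feasible point.* Let $\bar u$ be a mollification of $u$ at scale $\omega$. The integral of $\bar u$ along a curve is an average of integrals of $u$ along translates of that curve. Hence $T_{\bar u}\ge T_u-2\omega$ at the corners of full pairs. Jensen's inequality gives $\int(\bar u^d-u^d)\le0$.

The Lipschitz constant of $\bar u$ is $O(M/\omega)$. Its multilinear interpolant $\tilde v$ therefore satisfies $|\tilde v-\bar u|\lesssim\omega M^{1-d}$, and so $\tilde v\ge(1-C\omega)\bar u$. Also $T_u=O(1)$ at the corners, since a path can go around the object. It follows that
$$T_{\tilde v}\ge T_u-C\omega\ \text{ at the corners},\qquad\int(\tilde v^d-u^d)\le C\omega .$$
By (4), $\tilde v$ is feasible when $C_1$ is large. Consequently
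$$\int(\hat v^d-u^d)\le C\omega. \tag{5}$$

*From polygons to rays.* Let $\gamma$ be a ray of $u$ from $x\in\Sigma$ to $y\in\Sigma$, of Euclidean length $\ell$. Suppose first that $|x-y|\ge0.3$. Cut $\gamma$ into arcs of length between $\beta$ and $2\beta$, round their endpoints to $\beta^2\mathbb Z^d$, and join the two ends to the corners of a nearby full pair.

Since $\hat v$ has Lipschitz constant $O(M/\eta)$, replacing an arc by its rounded chord increases the integral of $\hat v$ by at most $C\beta^2M/\eta$. The constraints and (4) give
$$\int_\gamma\hat v\,ds+C\omega M^{1-d}\ell\ge T_u(x,y)-C\omega .$$
This also holds when $|x-y|<0.3$, because then $T_{\hat v}(x,y)=T_u(x,y)=|x-y|$.

Apply Lemma 1 to $\hat v+C\omega M^{1-d}$ on the ball bounded by $\Sigma$. The added constant changes each integral in that lemma by $O(\omega)$. Together with (5), this proves the theorem. ∎

### B. Linearization

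Let $s>4$ and fix a large constant $M'$. Suppose that $\|h\|_{C^s}\le M'$ and $\|h\|_{(-1/2)}=e$. By (3), for $k=1,2$,
$$\|h\|_{C^k}\lesssim\sum_j\min\big(e\,2^{j(k+(d+1)/2)},\,2^{j(k-s)}\big)\lesssim e^{(s-k)/(s+(d+1)/2)}. \tag{6}$$
Since $s>4\ge(d+5)/2$, the exponent for $k=1$ exceeds $1/2$. Thus there is an $\alpha_0>0$ such that
$$\|h\|_{C^1}^2\lesssim\|h\|_{(-1/2)}^{1+\alpha_0}. \tag{7}$$

Let $\mathcal V$ be the closure in $C^4$ of the functions $u+h$, where $u\in\mathcal U(s,M)$ and $h$ is supported in $B_{0.7}$, with $\|h\|_{C^s}\le M'$ and $\|h\|_{C^2}\le1/(2M)$. This set is compact in $C^4$, and all its members are simple.

The next three lemmas are stated in the original frame, and their conclusions are unchanged by a rigid motion. They are proved in Appendices C–E.

**Lemma 3.** *Let $v,w\in\mathcal V$, and let $x,y,x',y'\in B_{(1+R)/2}$ with $|x-y|\ge b/2$. Put $\Delta=\|w-v\|_{C^1}+|x'-x|+|y'-y|$. Then*
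$$T_w(x',y')=T_v(x,y)+I_v(w-v)(x,y)+\nabla T_v(x,y)\cdot(x'-x,\,y'-y)+O(\Delta^2).$$
*Moreover, $|I_wh(x,y)-I_vh(x,y)|\lesssim\|h\|_{C^1}\|w-v\|_{C^1}$.*

**Lemma 4.** *For $u\in\mathcal V$ and continuous $h$ supported in $B_{0.8}$,*
$$\|I_uh\|_{L^2(\nu\otimes\nu)}\asymp\|h\|_{(-1/2)} .$$

**Lemma 5.** *Fix $u\in\mathcal U(s,M)$, and put $(Lh)_{ij}=I_uh(x_i,x_j)$. With probability $1-O(n^{-4})$, every $h$ supported in $B_{0.7}$ with $\|h\|_{C^s}\le M'$ satisfies*
$$c\|h\|_{(-1/2)}-C/n\le\|Lh\|_E\le C\|h\|_{(-1/2)}+C/n .$$

### C. Proof of Theorem 1

The bound on the positions and the delay is Lemma 2. For the image, put
$$e(v)=\|v-u\|_{(-1/2)},\qquad\varepsilon=\lambda^{-s-1/2}\asymp\lambda^{d/2}/n .$$
Let $u_J\in\mathcal C$ be obtained by truncating the wavelet expansion of $u-1$ at level $J$. By (3), $e(u_J)\lesssim\varepsilon$ and $\|u-u_J\|_{L^2}\lesssim\lambda^{-s}$.

*The set $\mathcal C_0$.* Theorem 3 gives $\|\hat v-u\|_{L^2}\lesssim(\log n/n)^{1/12}$. Projection onto $\mathcal C$ does not increase the distance to $u_J$. Therefore $u_J\in\mathcal C_0$, and $e(v)\lesssim n^{-1/20}$ on $\mathcal C_0$. By (6), Lemma 3 applies to all members of $\mathcal C_0$. By (7), there is an $\alpha>0$ with
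$$\|v-u\|_{C^1}^2\lesssim n^{-\alpha}e(v)\qquad(v\in\mathcal C_0).$$
Write $q(v)=n^{-\alpha}e(v)+\log n/n$.

*The effective noise.* Condition on the true and nominal positions, on $E_1$ and $E_2$, and on the noise in $E_1$. Define
$$(H\theta)_{ij}=\nabla T_u(x_i,x_j)\cdot(\xi_i,\xi_j)+t .$$
Then $\|H\theta\|_{\ell^2}\lesssim|\theta|_*$. With $Z$ the noise on $E_2$ and $\Gamma$ from Lemma 2, the vector
$$W=\sigma Z-H\Gamma Z$$
is a centered Gaussian with covariance at most $C$ times the identity.

For $v,w\in\mathcal C_0$ we claim that, entrywise,
$$r(v)=W+L(u-v)+O(q(v)), \tag{8}$$
$$D_v(w-v)=L(w-v)+O(q(v)+q(w)). \tag{9}$$
For (8), expand $T_v(\hat x_i,\hat x_j)$ about $(u,x_i,x_j)$ by Lemma 3, and insert both bounds of Lemma 2.

For (9), Lemma 3 shows that the left side is $(T_w-T_v)(\check x_i,\check x_j)+O(\|w-v\|_{C^1}^2)$. Now expand both travel times about $(u,x_i,x_j)$. The two terms involving $\nabla T_u$ cancel, which gives (9).

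*Uniform noise bounds.* Define
$$\phi_{v,w}=D_v(w-u_J)-L(w-u_J),\qquad \bar q=q(v)+q(w)+q(u_J).$$
Two applications of (9) give $\|\phi_{v,w}\|_E\lesssim\bar q$.

The vectors $L(w-u_J)$ lie in a fixed space of dimension $O(\lambda^d)$. The projection of $W$ onto this space has $\|\cdot\|_E$-norm $O(\varepsilon)$, except with probability $e^{-\lambda^d}$. Hence
$$|\langle W,L(w-u_J)\rangle_E|\lesssim\varepsilon\,\|L(w-u_J)\|_E. \tag{10}$$

The family $\phi_{v,w}$ is also fixed by our conditioning. By Lemma 3, it is Lipschitz in $(v,w)$ for the $C^1$ norm. The set $\mathcal C_0^2$ has an $n^{-3}$-net in that norm with $\exp(C\lambda^d\log n)$ points. For each net point, $\langle W,\phi_{v,w}\rangle_E$ is Gaussian with standard deviation $O(\|\phi_{v,w}\|_E/n)$. Moreover, $\|W\|_E=O(1)$ except with exponentially small probability. A union bound gives, for all $v,w\in\mathcal C_0$,
$$|\langle W,\phi_{v,w}\rangle_E|\lesssim\varepsilon\sqrt{\log n}\;\bar q+n^{-3}. \tag{11}$$

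*One step.* Take $v=v_k$ and $w=v_{k+1}$. By (8), (9) and Lemma 5,
$$r(v)-D_v(u_J-v)=W+\varrho,\qquad\|\varrho\|_E\lesssim\varepsilon+\bar q .$$
Put $f=D_v(w-u_J)$. Comparing $w$ with the feasible point $u_J$ gives
$$\|W+\varrho-f\|_E^2\le\|W+\varrho\|_E^2+n^{-2},$$
and therefore
$$\|f\|_E^2\le4\langle W,f\rangle_E+4\|\varrho\|_E^2+2n^{-2}.$$
Let $X=\|L(w-u_J)\|_E$. Since $f=L(w-u_J)+\phi_{v,w}$, the bounds (10) and (11) imply
$$X^2\lesssim\varepsilon X+\varepsilon^2+\bar q^{\,2}\log n .$$
Thus $X\lesssim\varepsilon+\bar q\sqrt{\log n}$. Lemma 5 gives $e(w)\lesssim X+\varepsilon$. Since $(\log n)^{3/2}/n=o(\varepsilon)$, we obtain
$$e(w)\le C\varepsilon+Cn^{-\alpha}\sqrt{\log n}\,\big(e(v)+e(w)\big).$$
For large $n$ this yields
$$e(v_{k+1})\le C\varepsilon+n^{-\alpha/2}e(v_k).$$
Hence $e(v_k)\lesssim\varepsilon$ after a bounded number of steps. By (3),
$$\|\hat u-u\|_{L^2}\lesssim\lambda^{1/2}\|\hat u-u_J\|_{(-1/2)}+\lambda^{-s}\lesssim\lambda^{-s},$$
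which is the claimed rate. The exceptional events have total probability $O(n^{-4})$.

*Running time.* The inverse exponential maps of the members of $\mathcal V$ are uniformly Lipschitz. Each ray can therefore be found to any inverse-polynomial accuracy by integrating the geodesic equation from a polynomial-size grid of initial velocities. Each minimization in Algorithm 3 is a convex quadratic problem over the intersection of a box and a ball. Accuracy $n^{-2}$ is thus attained in polynomial time. On the exceptional event, we stop when this time budget is exhausted. ∎

### D. Proof of Theorem 2

Choose $m\asymp\lambda^d$ wavelets of level $J$ supported in $B_{1/2}$. For a small constant $c_0$ and signs $\varsigma\in\{\pm1\}^m$, put
$$u_\varsigma=1+c_0\lambda^{-s-d/2}\sum_k\varsigma_k\psi_{Jk}.$$
We have $\|u_\varsigma-1\|_{C^s}\lesssim c_0$ and $\|u_\varsigma-1\|_{C^2}\to0$. Since water is simple, these media belong to $\mathcal U(s,M)$ when $M$ and $n$ are large.

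The ToFs of pairs closer than $0.3$ do not depend on $\varsigma$. For the other pairs, apply Lemmas 3 and 4 at the medium 1. They give
$$\|T_{u_\varsigma}-T_1\|_{L^2(\nu\otimes\nu)}\lesssim c_0\lambda^{-s-1/2}+c_0^2\lambda^{2-2s}\lesssim c_0\lambda^{-s-1/2}.$$
The Kullback–Leibler divergence between the data under $u_\varsigma$ and under water is therefore $O(c_0^2n^2\lambda^{-2s-1})=O(c_0^2m)$.

By the Varshamov–Gilbert bound, there are $2^{m/8}$ sign vectors at mutual Hamming distance at least $m/8$. The corresponding media are $c\,c_0\lambda^{-s}$ apart in $L^2$. For small $c_0$, Fano's inequality shows that every test among them errs with probability at least $1/2$ on some hypothesis [25]. An estimator whose error is below half the separation identifies the hypothesis, and the theorem follows. ∎

## VIII. Conclusion and Future Work

For smooth simple media, bent-ray tomography can be solved in polynomial time at the optimal statistical rate. Ray bending, missing entries, an unknown delay and misplaced sensors do not change that rate.

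The analysis is asymptotic and stays within the ray model. We have not optimized the running time or tested the method numerically. We do not know the optimal rate for $s\le4$, or over all simple media without derivative bounds, and we do not claim that Theorem 3 is sharp. It also remains open which media with caustics are recovered exactly by (2).

## References

[1] R. Parhizkar, A. Karbasi, S. Oh, and M. Vetterli, "Calibration using matrix completion with application to ultrasound tomography," arXiv:1012.4928, 2010.

[2] H. Yan et al., "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

[3] L. Yan and H. Zhao, "One extra dimension suffices for the complete-graph squared-stress," arXiv:2610.06531, 2026.

[4] P. Anderson, A. Bakshi, and S. B. Hopkins, "Additive approximation schemes for low-dimensional embeddings," arXiv:2509.09652, 2025.

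[5] R. G. Mukhometov, "The problem of recovery of a two-dimensional Riemannian metric and integral geometry," *Soviet Math. Dokl.*, 1977.

[6] R. G. Mukhometov and V. G. Romanov, "On the problem of finding an isotropic Riemannian metric in an n-dimensional space," *Soviet Math. Dokl.*, 1978.

[7] L. Pestov and G. Uhlmann, "Two dimensional compact simple Riemannian manifolds are boundary distance rigid," *Ann. of Math.*, 2005.

[8] P. Stefanov, G. Uhlmann, and A. Vasy, "Boundary rigidity with partial data," *J. Amer. Math. Soc.*, 2016.

[9] P. Stefanov and G. Uhlmann, "Stability estimates for the X-ray transform of tensor fields and boundary rigidity," *Duke Math. J.*, 2004.

[10] Y. M. Assylbekov and P. Stefanov, "Sharp stability estimate for the geodesic ray transform," *Inverse Problems*, 2020.

[11] M. Hanke, A. Neubauer, and O. Scherzer, "A convergence analysis of the Landweber iteration for nonlinear ill-posed problems," *Numer. Math.*, 1995.

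[12] A. Hormati, I. Jovanović, O. Roy, and M. Vetterli, "Robust ultrasound travel-time tomography using the bent ray model," *Proc. SPIE*, 2010.

[13] E. Chung, J. Qian, G. Uhlmann, and H. Zhao, "A new phase space method for recovering index of refraction from travel times," *Inverse Problems*, 2007.

[14] M. V. Klibanov, "Travel time tomography with formally determined incomplete data in 3D," *Inverse Probl. Imaging*, 2019.

[15] A. Tarikere and H. Zhou, "Stability and statistical inversion of travel time tomography," *Inverse Problems*, 2024.

[16] R. Nickl and S. Wang, "On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms," *J. Eur. Math. Soc.*, 2024.

[17] J. Bohr and R. Nickl, "On log-concave approximations of high-dimensional posterior measures and stability properties in non-linear inverse problems," *Ann. Inst. H. Poincaré Probab. Statist.*, 2024.

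[18] I. M. Johnstone and B. W. Silverman, "Speed of estimation in positron emission tomography and related inverse problems," *Ann. Statist.*, 1990.

[19] J. G. Berryman, "Stable iterative reconstruction algorithm for nonlinear traveltime tomography," *Inverse Problems*, 1990.

[20] L. V. Ahlfors, *Conformal Invariants*. McGraw-Hill, 1973.

[21] C. B. Croke, "Rigidity and the distance between boundary points," *J. Differential Geom.*, 1991.

[22] M. Headrick and B. Zwiebach, "Convex programs for minimal-area problems," *Comm. Math. Phys.*, 2020.

[23] G. P. Paternain, M. Salo, and G. Uhlmann, *Geometric Inverse Problems, with Emphasis on Two Dimensions*. Cambridge Univ. Press, 2023.

[24] Y. Meyer, *Wavelets and Operators*. Cambridge Univ. Press, 1992.

[25] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[26] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

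## Appendix

We use the matrix Chernoff bound [26] in the following form. Consider independent positive semidefinite $D\times D$ matrices of norm at most $r$, whose expected sum has spectrum in $[m_-,m_+]$. Their sum has spectrum in $[m_-/2,2m_+]$, except with probability $2De^{-m_-/(8r)}$.

### A. Proof of Lemma 1

By the triangle inequality, the lag of a part of a ray is at most the lag of the whole ray. Hence the integral of $v-u$ over $\gamma\cap B_\rho$ is at least $-\delta$ minus the lag of $\gamma$. Integrating over the rays that meet $B_\rho$ and using (1), we get
$$\int_{B_\rho}(v-u)u^{d-1}\ge-k_d\rho^{d-1}\delta-\kappa(u).$$
It remains to integrate the inequality
$$|v-u|^d\le v^d-u^d-d\,u^{d-1}(v-u).$$
This is an identity for $d=2$. For $d=3$, its right side equals $(v-u)^2(v+2u)$. ∎

### B. Proof of Lemma 2

We have $(A\theta)_{ij}=\langle e_{ij},\xi_i-\xi_j\rangle+t$, where $e_{ij}=(z_i-z_j)/|z_i-z_j|$. A *rigid field* is a map $y\mapsto Sy+y_0$ with $S$ skew-symmetric. Let $\Theta$ be the space of those $\theta$ for which $(\xi_i)$ is orthogonal to every rigid field evaluated at $(z_i)$. The optimality of $g$ gives $\theta_*\in\Theta$.

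*A reference configuration.* Fix a finite $0.01$-dense set $y_1,\dots,y_m$ on the unit sphere. Let $b\le0.01$ be less than half its minimal spacing. Join two of its points when their distance is below $0.29$.

Suppose that $\langle e_{kl},\xi_k-\xi_l\rangle+t=0$ on all these edges. The points in a cap of radius $0.14$ form a clique and have a nonzero affine dependence $(c_k)$. Multiply the equations of this clique by $c_kc_l|y_k-y_l|$ and sum. The terms in $\xi$ cancel, leaving
$$t\sum_{k,l}c_kc_l|y_k-y_l|=0.$$
Euclidean distance is strictly conditionally negative definite, so $t=0$. Then $\xi$ is a rigid field on each clique. Nearby caps share an affinely spanning set, so $\xi$ is a single rigid field.

Also, for each unit vector $y$, the directions from $y$ to the $y_k$ at distances in $(0.1,0.2)$ span $\mathbb R^d$. By compactness, both properties hold with uniform constants when the points are moved by at most a fixed small amount $r_0$.

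*Stability in $\ell^2$.* For small $a$, each ball of radius $r_0$ about a point $y_k$ contains at least $cn$ nominal positions, except with probability $e^{-cn}$. Since $\sum|g(z_i)-z_i|^2\le4na^2$, this proves the assertion about $g$.

Let $\bar A$ be defined like $A$, but on all pairs with $b\le|z_i-z_j|\le0.3$. Choose one sensor $i_k$ in each ball. The two properties above give a rigid field $V$ with
$$\sum_i|\xi_i-V(z_i)|^2+nt^2\lesssim n\sum_{k,l}(\bar A\theta)_{i_ki_l}^2+\sum_{i,k}(\bar A\theta)_{ii_k}^2,$$
where the sums on the right run over existing rows of $\bar A$. For $\theta\in\Theta$, the left side is at least $|\theta|_*^2/n$. Averaging over the choices of the $i_k$ gives $\|\bar A\theta\|_{\ell^2}\gtrsim|\theta|_*$.

Each row satisfies $(\bar A\theta)_{ij}^2\lesssim|\theta|_*^2/n$ and is retained with probability $p/2$. The matrix Chernoff bound gives
$$\|A\theta\|_{\ell^2}\gtrsim|\theta|_*\quad(\theta\in\Theta),\qquad \sum_je_{ij}e_{ij}^{T}\succeq cn\,\mathrm{Id}\quad\text{for all }i,$$
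where the sum is over the retained pairs. Hence $A^+$ has range $\Theta$, and $|A^+y|_*\lesssim\|y\|_{\ell^2}$.

*Stability in $\ell^\infty$.* Let $\theta=A^+y$. The last bound gives $n^{-1}\sum|\xi_j|^2+t^2\lesssim\|y\|_\infty^2$. The normal equation
$$\Big(\sum_je_{ij}e_{ij}^T\Big)\xi_i=\sum_je_{ij}\big(y_{ij}+\langle e_{ij},\xi_j\rangle-t\big)$$
then gives $\|A^+y\|_\infty\lesssim\|y\|_\infty$.

*The iteration.* Let $\epsilon_k$ be the error after $k$ steps, and let $\epsilon_k'$ be its position part. Put $K=A^+(A-F'(\theta_*))$. Since $F$ is linear in $t$,
$$\epsilon_{k+1}=\sigma A^+Z+K\epsilon_k+O(\|\epsilon_k'\|_\infty^2)$$
in $\ell^\infty$, and $K\epsilon_k$ depends only on $\epsilon_k'$. The operator $K$ has norm $O(a)$ for both $\|\cdot\|_\infty$ and $|\cdot|_*$.

The entries of $A^+Z$ have variance $O(1/n)$, so they are all $O(\sqrt{\log n/n})$ with probability $1-O(n^{-4})$. Initially $\|\epsilon_0'\|_\infty=O(a)$. For small $a$, induction gives
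$$\|\epsilon_{k+1}\|_\infty\le C\sqrt{\log n/n}+\tfrac12\|\epsilon_k'\|_\infty .$$
The first bound therefore holds after half of the steps. In the remaining steps, the quadratic term is $O(\log n/n)$. Summing the recursion proves the second bound with $\Gamma=\sigma(\mathrm{Id}-K)^{-1}A^+$. ∎

### C. Proof of Lemma 3

We may assume that $\Delta$ is small, since otherwise the bounds are trivial. Let $\gamma$ and $\gamma'$ be the geodesics for $(v,x,y)$ and $(w,x',y')$, parametrized on $[0,1]$. Their speeds are bounded above and below. The two geodesic equations are uniformly Lipschitz and differ by $O(\Delta)$.

By Gronwall's inequality, the $v$-geodesic with initial data $(x,\dot\gamma'(0))$ ends within $O(\Delta)$ of $y$. By simplicity and the compactness of $\mathcal V$, the map $\exp_x^{-1}$ is uniformly Lipschitz on $B_R$. Thus $|\dot\gamma'(0)-\dot\gamma(0)|\lesssim\Delta$. A second use of Gronwall's inequality gives $\|\gamma'-\gamma\|_{C^1}\lesssim\Delta$. This implies the last assertion of the lemma.

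Now write
$$T_w(x',y')=\int_{\gamma'}v\,ds+\int_{\gamma'}(w-v)\,ds.$$
The second term is $I_v(w-v)(x,y)+O(\Delta^2)$. The first term equals $T_v(x,y)$, plus the first variation at $\gamma$ in the direction $\gamma'-\gamma$, plus $O(\Delta^2)$. Since $\gamma$ is a geodesic, its first variation consists of the stated endpoint terms. ∎

### D. Proof of Lemma 4

For smooth metrics, this is essentially [10]. We give a proof that is uniform on $\mathcal V$.

*Change of measure.* Fix the radii of two sensors. A ray meeting $B_{0.8}$ crosses both spheres transversally, at angles bounded away from zero. By simplicity and compactness, the map from such a ray to its entry point on the first sphere and its exit point on the second is injective, with Jacobian bounded above and below. It therefore suffices to prove the estimate in $L^2(\mu)$.

*The normal operator.* Let $\zeta(x,y)=\exp_x^{-1}y$. Since $u\in C^4$, the map $\zeta$ is $C^3$, and $\zeta-(y-x)$ vanishes to second order on the diagonal. Santaló's formula on the unit tangent bundle, followed by geodesic polar coordinates, gives
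$$\|I_uh\|_{L^2(\mu)}^2=\iint k(x,y)h(x)h(y)\,dx\,dy,\qquad k=\frac{2u(x)^d}{u(y)}\,\frac{|\det\partial_y\zeta|}{|\zeta|^{d-1}} .$$
The kernel $k$ is symmetric, being that of $I_u^*I_u$. Put $m=u^{(d-1)/2}$ and
$$k_1=k-2m(x)m(y)|x-y|^{1-d}.$$
The behavior of $\zeta$ at the diagonal gives
$$|k_1|\lesssim|x-y|^{2-d},\qquad|\nabla k_1|\lesssim|x-y|^{1-d}. \tag{12}$$
The kernels $(\partial_{x_l}+\partial_{y_l})k_1$ also satisfy (12). Indeed, this derivative annihilates $y-x$ and preserves the order of vanishing on the diagonal, and $\zeta$ has one more derivative than (12) requires.

Take a smooth cutoff $\chi$, supported in $B_1$ and equal to 1 on $B_{0.9}$. The operator with kernel $\chi(x)k(x,y)\chi(y)$ is nonnegative and splits as
$$N=P+N_1,\qquad P=c_d\,\chi m(-\Delta)^{-1/2}m\chi,\qquad c_d>0,$$
where $(-\Delta)^{-1/2}$ is the Riesz potential.

A kernel bounded by $C|x-y|^{1-d}$ on a bounded set defines a compact operator on $L^2$. Hence $N_1:L^2\to H^1$ is compact. By symmetry and interpolation, $N_1:H^t\to H^{t+1}$ is compact for $t\in\{-1/2,0\}$. The same reasoning shows that the commutators $[\partial_l,N]$ are bounded between these spaces. In particular, the upper bound of the lemma holds.

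The operator $P$ is elliptic on $B_{0.9}$, and $N_1$ is compact. So for $f\in H^t$ supported in $B_{0.85}$,
$$\|f\|_{(t)}\lesssim\|Nf\|_{(t+1)}+\|f\|_{(t-1)},\qquad t\in\{-1/2,0\}. \tag{13}$$

*Injectivity.* Suppose that $h\in H^{-1/2}$ is supported in $B_{0.8}$ and $\langle Nh,h\rangle=0$. Since $N\ge0$, we have $Nh=0$. Apply (13) to the difference quotients of $h$, and use the commutator bound. With $t=-1/2$ this gives $h\in H^{1/2}$. With $t=0$ it then gives $h\in H^1$.

We now use Mukhometov's linear estimate [5], [23, Ch. 4]. For a smooth simple metric and smooth $f$ supported in the interior, the $L^2$ norm of $f$ is at most a constant times the $H^1$ norm of its geodesic ray transform. The constant depends only on the metric near the boundary.

Our metrics are Euclidean near the boundary, so the estimate passes to $u$ by mollification. The ray transform is bounded from $H^1$ to $H^1$ on functions supported in $B_{0.9}$, by the chain rule and (1). Thus the estimate extends to $f=h/u$, whose transform vanishes. We conclude that $h=0$.

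*The lower bound.* For $h$ supported in $B_{0.8}$ we have $\langle Ph,h\rangle\gtrsim\|h\|_{(-1/2)}^2$. A positive definite form that is a compact perturbation of a coercive form is itself coercive. This gives the lower bound for each $u$.

Finally, $\zeta$ depends continuously in $C^2$ on $u\in\mathcal V$. By (12) and Schur's test, $N:H^{-1/2}\to H^{1/2}$ depends continuously on $u$ in operator norm. Since $\mathcal V$ is compact, the lower bound is uniform. ∎

### E. Proof of Lemma 5

Put $\Lambda=n^{1/s}$. Let $S$ be the span of the wavelets with $2^j\le\Lambda$ whose supports meet $B_{0.7}$, equipped with the inner product of $H^{-1/2}$. By (3), every $h\in S$ satisfies
$$\|I_uh\|_\infty^2\lesssim\|h\|_\infty^2\lesssim\Lambda^{d+1}\|h\|_{(-1/2)}^2 .$$
Pairs that are missing or discarded for being close have $I_uh=0$, so they do not affect $\|Lh\|_E$.

Partition all pairs into at most $n$ matchings of size $\lfloor n/2\rfloor$. Within one matching, the quadratic forms
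$$h\mapsto\mathbf 1_{ij\in E_2}\,I_uh(x_i,x_j)^2$$
are independent. By Lemma 4, their means are comparable to the identity on $S$. Their norms are $O(n^{(d+1)/s})$, and $(d+1)/s<1$. The matrix Chernoff bound and a union bound over the matchings give $\|Lh\|_E\asymp\|h\|_{(-1/2)}$ on $S$.

Each $h$ in the statement is within $O(\Lambda^{-s})=O(1/n)$ of $S$ in the supremum norm, which completes the proof. ∎

### F. Proof of Corollary 1

Let $\nu$ be uniform on $\partial B_1$, and put $e=\|u-v\|_{(-1/2)}$. On pairs closer than $0.3$, both $T_v-T_u$ and $I_u(v-u)$ vanish. On the other pairs, Lemma 3 and (7) give
$$T_v-T_u=I_u(v-u)+O(e^{1+\alpha_0}).$$
Lemma 4 now proves both inequalities when $e\le e_0$, for a small constant $e_0$.

For $e>e_0$, the upper bound is immediate. For the lower bound, assume by symmetry that $\int(v^d-u^d)\le0$. Lemma 1 gives
$$\|T_u-T_v\|_{L^\infty(\partial B_1\times\partial B_1)}\gtrsim\|u-v\|_{L^d}^d\gtrsim e_0^d .$$
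The difference $T_u-T_v$ is uniformly Lipschitz, so its $L^2$ norm is at least a positive constant. Since $e$ is bounded on $\mathcal U(s,M)$, the lower bound follows. ∎
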